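# A Short Proof of the Decomposition Theorem for Stepwise-Decomposable Influence Diagrams

Claude

*Autonomous unpublished manuscript*

## Abstract

The main theorem of Zhang and Poole (1992) splits a stepwise-decomposable influence diagram with finite frames, at a leaf decision node, into a tail and a body. It asserts that optimal solutions of the two parts combine into an optimal policy, and that the body has the same optimal expected value as the whole diagram.

This paper proves both assertions by one subtraction. Under any policy, the value of the diagram minus the value of the body is a sum of non-positive terms, which vanish when the tail is solved optimally. The proof needs no lemma on stepwise optimization, no arc reversal and no d-separation.

The printed theorem presupposes that the body contains all the other decision nodes and the parents of all its own nodes. Whenever this is so, we prove exactly the printed theorem. Otherwise the printed theorem can fail, and we amend the definitions along the lines of Zhang (1998). The same proof then covers every stepwise-decomposable diagram with finite frames, at every leaf decision node.

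## 1 INTRODUCTION

An influence diagram (Howard and Matheson 1984) describes a decision problem by a directed graph. The classical evaluation method (Shachter 1986) assumes that the decisions are totally ordered and that nothing is forgotten. Zhang and Poole (1992) replaced these assumptions by a separation condition, stepwise-decomposability. Their Theorem 1, which we call the *decomposition theorem*, allows a last decision to be optimized in one part of the diagram, the *tail*. The tail is then replaced by a single value node, and what remains is the *body*.

Their proof uses four lemmas, a corollary and an auxiliary diagram called the prebody. It expands the expected value into a nested sum and maximizes that sum in two stages. The later theory of Zhang, Qi and Poole (1993, 1994) first brings a diagram into a "smooth" form by arc reversals. Zhang (1998) gives a version for regular no-forgetting diagrams, in which the tail is evaluated by conditioning. Lauritzen and Nilsson (2001) use d-separation to show, for a wider class of diagrams, that decisions can be optimized one at a time. They turn each solved decision into a chance node instead of forming a body.

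The proof given here computes neither the value of the diagram nor the value of the body. It computes their difference under a fixed policy. The value nodes common to the two diagrams cancel, and the sign of what is left follows from the definition of the new value node.

The ingredients have known sources. Splitting the joint probability into two factors is part of Zhang and Poole's proof. Conditioning in the tail and retaining ancestors in the body are taken from Zhang (1998). Subtracting a candidate value function and checking a sign is a standard device of dynamic programming, found in policy improvement (Howard 1960) and in the performance difference lemma of Kakade and Langford (2002). Our contribution is the observation that this device reduces the whole decomposition theorem to one identity.

Section 2 fixes notation. Section 3 defines tails and bodies and relates them to the printed ones. Section 4 proves the theorem and compares the proof with earlier arguments, and section 5 concludes. The appendix shows why the printed definitions need amending.

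## 2 INFLUENCE DIAGRAMS AND THEIR VALUES

An *influence diagram* $I$ is a finite acyclic directed graph whose nodes are divided into *chance*, *decision* and *value* nodes. We do not need the graph to be connected. Each node is a variable with a finite set of possible values, its *frame*. Value nodes have no children and take real values of either sign.

We write $\pi(a)$ for the set of parents of $a$, and call $\{a\}\cup\pi(a)$ the *family* of $a$. Each chance or value node has a *table* $P(a|\pi(a))$, a conditional probability whose variables are the family of $a$. The table of a value node is deterministic.

A *decision function* for a decision node $d$ assigns a value of $d$ to each configuration of $\pi(d)$. It thereby gives $d$ a table of zeros and ones. A *policy* $S$ consists of a decision function for each decision node. Under $S$, the product of all the tables is a joint probability, and $V_S(I)$ denotes the expected sum of the value nodes. The *optimal expected value* is $V(I)=\max_S V_S(I)$, and a policy that attains it is *optimal*.

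We use one elementary fact about tables. For any set $M$ of nodes, with the variables outside $M$ held fixed,

$$\sum_{M}\ \prod_{a\in M}P(a|\pi(a))=1. \tag{1}$$

Indeed, a node of $M$ with no child in $M$ occurs in only one of these tables, its own. Sum it out and repeat.

Call a set $K$ *ancestral* if it contains the parents of its members. Applying (1) to the complement of $K$ shows that *the distribution of an ancestral set is the product of its own tables*.

## 3 TAILS AND BODIES

In the *moral graph*, two nodes are neighbours if they lie in a common family. Given a decision node $d$, delete $\pi(d)$ from the moral graph. The components that do not contain $d$ make up the *upstream* $X_d$ of $d$.

The diagram is *stepwise-decomposable* if, whenever $d$ and $e$ are distinct decision nodes and $e$ is not a descendant of $d$, the family of $e$ lies in $X_d\cup\pi(d)$. A *leaf decision node* is one with no other decision node among its descendants.

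Fix a stepwise-decomposable diagram $I$ and a leaf decision node $d$. Let $\pi'(d)$ be the set of parents of $d$ that have a neighbour in $X_d$. Partition the nodes into three sets:

- $X=X_d$;
- $Y$, any subset of $\pi(d)$ that contains $\pi'(d)$ and every parent of $d$ lying in the family of another decision node;
- $Z$, the remaining nodes, which include $d$.

The choice $Y=\pi(d)$ is always allowed. We write $x,y,z$ for configurations of the three sets.

**Proposition 1**

1. *No family meets both $X$ and $Z$.*
2. *The family of every decision node other than $d$ lies in $X\cup Y$.*
3. *The node $d$ is not an ancestor of any node in $X\cup Y$.*

**Proof:** A neighbour of a node of $X$ lies in $X$ or in $\pi'(d)\subseteq Y$, which gives the first assertion. Since $d$ is a leaf decision node, the second follows from stepwise-decomposability and the choice of $Y$. Finally, a directed path from $d$ cannot enter $Y\subseteq\pi(d)$, by acyclicity, and cannot step from $Z$ to $X$, by the first assertion. □

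### 3.1 THE DEFINITIONS

The *tail* consists of the tables that involve a node of $Z$, with $Y$ treated as parameters. By Proposition 1, these tables involve no node of $X$, and the only decision table among them is that of $d$. Write $g_f(y,z)$ for their product when $d$ uses the decision function $f$. Write $T(z)$ for the sum of the value nodes in $Z$. The expected value of the tail under $f$, and its optimal expected value, are

$$V^t_f(y)=\frac{\sum_z g_f(y,z)\,T(z)}{\sum_z g_f(y,z)},\qquad V^t(y)=\max_f V^t_f(y), \tag{2}$$

where $0/0=0$.

We call $f$ an *optimal decision function* for $d$ if $V^t_f(y)=V^t(y)$ for every $y$. Such a function exists: $V_f^t(y)$ uses $f$ only on the configurations of $\pi(d)$ that extend $y$, so $f$ can be chosen separately for each $y$.

Let $K$ consist of the nodes of $X\cup Y$ and their ancestors. The *body* $I^b$ is the restriction of $I$ to $K$, together with a new value node $v$ that has parents $Y$ and takes the value $V^t(y)$.

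By Proposition 1, the decision nodes of $I^b$ are those of $I$ other than $d$, with the same parents. A policy for $I$ is therefore a pair $(S,f)$, where $S$ is a policy for $I^b$ and $f$ is a decision function for $d$. Since value nodes have no children, the value nodes of $I$ lie in $X\cup Z$, and those of $I^b$ are $v$ and the ones in $X$.

### 3.2 AGREEMENT WITH THE PRINTED DEFINITIONS

Zhang and Poole (1992) take $Y=\pi'(d)$.¹ Their tail receives only the tables of the nodes of $Z$, and its value is not normalized. Their body keeps only $X\cup Y$ and the new node $v$. Their theorem thus presupposes two conditions.

- **(a)** The set $X_d\cup\pi'(d)$ is ancestral. Otherwise a table of the body refers to a deleted node.
- **(b)** This set contains every decision node other than $d$. Otherwise a policy for the body and a decision function for $d$ do not make up a policy for $I$.

Under (a) and (b), their construction is a case of ours. The families of the other decision nodes lie in $X_d\cup\pi'(d)$, so $Y=\pi'(d)$ is allowed. By (a), $K=X\cup Y$, and the tables that involve $Z$ are exactly those of the nodes of $Z$. The denominator in (2) is then 1, by (1). So the tail, its optimal decision functions and the body are the printed ones.

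Neither condition follows from stepwise-decomposability, and without either one the printed construction can give the wrong value (see the appendix). Our definitions require neither.

> ¹ They define $\pi'(d)$ by the word "connected". We read it as "adjacent", as their oil company example requires. Reading it as "joined by a path" can only enlarge $\pi'(d)$ within $\pi(d)$, and the agreement under (a) and (b) holds for that reading by the same argument.

## 4 EVALUATING STEPWISE-DECOMPOSABLE INFLUENCE DIAGRAMS

### 4.1 THE DECOMPOSITION THEOREM

**Theorem 1** *Let $I$ be a stepwise-decomposable influence diagram with finite frames, and let $d$ be a leaf decision node. Define the tail and the body as in section 3.1 or, when (a) and (b) hold, as in Zhang and Poole (1992). Then*

1. *if $f^*$ is an optimal decision function for $d$ and $S^*$ is an optimal policy for $I^b$, the policy $(S^*,f^*)$ is optimal for $I$;*
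2. *$V(I)=V(I^b)$.*

**Proof:** Take any policy $(S,f)$. The set $K$ is ancestral in both $I$ and $I^b$, with the same tables, so it has the same distribution in both. Hence the value nodes in $X$ cancel when we subtract:

$$
\begin{aligned}
V_{S,f}(I)-V_S(I^b)&=E_{S,f}\big[\,T(Z)-V^t(Y)\,\big]\\
&=\sum_{x,y} r(x,y)\sum_z g_f(y,z)\,\big(T(z)-V^t(y)\big).
\end{aligned}\tag{3}
$$

Here $E_{S,f}$ is expectation in $I$, and $r\ge 0$ is the product of the tables that do not involve $Z$.

By (2), the inner sum equals $V^t_f(y)-V^t(y)$ times the non-negative number $\sum_z g_f(y,z)$. It is therefore at most 0 for every $f$, and equal to 0 for $f=f^*$. Consequently

$$V_{S,f}(I)\ \le\ V_S(I^b)\ \le\ V_{S^*}(I^b)\ =\ V_{S^*,f^*}(I).$$

Since $(S,f)$ was arbitrary, both assertions follow. □

### 4.2 RECURSIVE EVALUATION

The next proposition is not needed for Theorem 1. It confirms that the theorem can be applied again to the amended body.

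**Proposition 2** *Under the hypotheses of Theorem 1, the body $I^b$ is stepwise-decomposable.*

**Proof:** If $v$ is renamed $d$, the graph of $I^b$ becomes a subgraph of that of $I$, and the same holds for the moral graphs. Each remaining decision node keeps its parents and its ancestors. A violation of stepwise-decomposability is a path in the moral graph that starts at a decision node $e$, avoids $\pi(e)$, and reaches the family of another decision node that does not descend from $e$. Any such path in $I^b$ would therefore be one in $I$. □

By induction on the number of decision nodes, the recursion of Zhang and Poole is correct with the definitions of section 3.1. One solves the tail at a leaf decision node, passes to the body, and continues until no decision node is left. The decision functions found form an optimal policy, and the expected value of the last body is $V(I)$.

The following remarks compare the proof with earlier ones. For the journal papers of 1994 and 2001, they rely on the authors' conference accounts (Zhang, Qi and Poole 1993; Nilsson and Lauritzen 2000).

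1. Zhang and Poole (1992) carry the upstream value nodes through their calculation. Their prebody, Lemmas 2 and 3, and Corollary 1 serve this purpose. In (3) these nodes cancel before anything is expanded. Their Lemmas 1 and 4 then handle a nested maximization, stated for non-negative functions. In (3) the policy is fixed, so there is no nested maximization and no sign condition on the values.

2. A direct expansion of $V_{S,f}(I)$ multiplies the upstream values by the mass $\sum_z g_f(y,z)$ of the tail, so this mass has to be controlled. The smoothing of Zhang, Qi and Poole makes it equal to 1, at the price of a sequence of arc reversals that must itself be justified. In (3) the mass multiplies a number of known sign, and only its non-negativity is used. Smooth and non-smooth diagrams are treated alike.

3. The closest calculation we know is the proof of Theorem 5 of Nilsson and Lauritzen (2000). It shows that a junction tree message across a subset of $\pi(d)$ changes the local objective by a non-negative factor and an additive term, and then checks that this term does not depend on the action. That the resulting decision function is optimal whatever the other decisions do comes from a separate theorem, based on d-separation. For stepwise-decomposable diagrams, identity (3) gives this optimality and the value of the body at once. We make no claim about their wider class of diagrams.

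## 5 CONCLUSIONS

For stepwise-decomposable influence diagrams with finite frames, the decomposition theorem follows from comparing the diagram with its body under each fixed policy. The body is always worth at least as much, and an optimal decision function for the tail closes the gap. The argument uses only equation (1), the three graphical observations of Proposition 1, and the non-negativity of probabilities. It proves the printed theorem under the two conditions that its statement presupposes, and the amended theorem without them.

## Appendix: Why the printed definitions need amending

In both examples the chance and decision nodes are binary, and $u$ is the only value node. Both diagrams are stepwise-decomposable.

**Condition (a) fails.** Take the arcs

$$s\to o,\quad o\to c,\quad o\to d,\quad s\to u,\quad d\to u.$$

Let $s$ be a fair coin, let $o$ copy $s$, and let $c$ copy $o$. Let $u$ be 1 if $d=s$ and 0 otherwise. Choosing $d=o$ gives $V(I)=1$.

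Here $X_d=\{c\}$ and $\pi'(d)=\{o\}$. The printed tail omits $P(o|s)$, so its value is $1/2$ for either action. The printed body contains $o$ but not $s$. Whatever distribution one gives to $o$, that body has value $1/2$. The tail of section 3.1 includes $P(o|s)$, and the resulting body has the correct value 1.

**Condition (b) fails.** Take decision nodes $e$ and $d$, and the arcs

$$c\to o,\quad o\to d,\quad e\to d,\quad o\to u,\quad e\to u,\quad d\to u.$$

Let $c$ be a fair coin and let $o$ copy $c$. Let $u$ be 1 if $e=o$ and 0 otherwise. Since $e$ observes nothing, $V(I)=1/2$.

Again $X_d=\{c\}$ and $\pi'(d)=\{o\}$. The printed tail contains $e$ and is optimized separately for each value of the parameter $o$. So its optimal value is 1, and the printed body has value 1. Section 3.1 requires $Y=\{o,e\}$, and the resulting body has the correct value $1/2$.

## References

R. A. Howard (1960), *Dynamic Programming and Markov Processes*, MIT Press.

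R. A. Howard and J. E. Matheson (1984), Influence diagrams, in *The Principles and Applications of Decision Analysis*, Vol. II, Strategic Decisions Group, Menlo Park, California.

S. Kakade and J. Langford (2002), Approximately optimal approximate reinforcement learning, in *Proceedings of the Nineteenth International Conference on Machine Learning*.

S. L. Lauritzen and D. Nilsson (2001), Representing and solving decision problems with limited information, *Management Science*, 47, pp. 1235-1251.

D. Nilsson and S. L. Lauritzen (2000), Evaluating influence diagrams using LIMIDs, in *Proceedings of the Sixteenth Conference on Uncertainty in Artificial Intelligence*. arXiv:1301.3881.

R. Shachter (1986), Evaluating influence diagrams, *Operations Research*, 34, pp. 871-882.

N. L. Zhang (1998), Probabilistic inference in influence diagrams, in *Proceedings of the Fourteenth Conference on Uncertainty in Artificial Intelligence*. arXiv:1301.7416.

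N. L. Zhang and D. Poole (1992), Stepwise-decomposable influence diagrams, in *Proceedings of KR'92*, Cambridge, Massachusetts.

N. L. Zhang, R. Qi and D. Poole (1993), Incremental computation of the value of perfect information in stepwise-decomposable influence diagrams, in *Proceedings of the Ninth Conference on Uncertainty in Artificial Intelligence*. arXiv:1303.1502.

N. L. Zhang, R. Qi and D. Poole (1994), A computational theory of decision networks, *International Journal of Approximate Reasoning*, 11, pp. 83-158.
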